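# Minimal Multiple Generalizations of the Models of Context-free Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-minimal multiple generalization ($k$-mmg) of a set of atoms is a minimal union of at most $k$ tree pattern languages containing it. We study the $k$-mmg's of the least Herbrand model of a context-free term transformation with any number of clauses and any arity, over an alphabet with more than $k$ symbols. From an input of size $n$ we construct, in time $n^{O(k^2)}$, a finite sample with exactly the same $k$-mmg's as the model. For fixed $k$ it follows that a $k$-mmg of the model can be computed, and its uniqueness decided, in polynomial time. The model has at most $2^{n^{O(k)}}$ $k$-mmg's, and they have size $n^{O(k)}$. For $k\ge7$ and alphabets that can form lists over two constants, the exponents in the bounds on the sample, on the number of $k$-mmg's and on their size are optimal up to constant factors.

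## 1 Introduction

Given a recursive Prolog program $P$, we want to find the tightest descriptions of its least Herbrand model $M(P)$ by $k$ atoms with variables, and to know how many positive examples determine them. We answer both questions for context-free term transformations (CFTs).

**Theorem.** Let $P$ be a CFT, let $\Sigma$ be a finite alphabet with $\sharp\Sigma>k$, and let $n$ be the total size of $P$ and $\Sigma$.

1. In time $n^{O(k^2)}$ one can compute a finite set $S\subseteq M(P)$ such that every union of at most $k$ tree pattern languages that contains $S$ contains $M(P)$.
2. For fixed $k$, one can compute a $k$-mmg of $M(P)$, and decide whether it is the only one, in polynomial time.
3. $M(P)$ has at most $2^{n^{O(k)}}$ $k$-mmg's. Without redundant patterns, each has size $n^{O(k)}$.
4. Fix $k\ge7$, and let $\Sigma$ contain the list symbols and two more constants. For some CFTs with at most $k$ clauses, every set $S$ as in 1 has $n^{\Omega(k^2)}$ elements. Others have $2^{n^{\Omega(k)}}$ $k$-mmg's of size $n^{\Omega(k)}$.

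The question comes from the inference algorithm of Arimura, Ishizaka and Shinohara [AIS92]. That algorithm guesses the heads of an unknown two-clause program by taking an arbitrary 2-mmg of the examples. Its success therefore depends on the 2-mmg's of the infinite set $M(P)$. For two clauses and a *flat* base, that is, a unit clause whose arguments are constants or variables, they show that there are at most two 2-mmg's and that uniqueness is decidable in polynomial time [AIS92, Lemma 11 and Theorem 12]. Their test inspects only the first three unfoldings of the program.

With more clauses, a tight cover need not resemble the heads. Consider the program for shuffling two lists:

```
sh([],[],[]).
sh([A|X],Y,[A|Z]) :- sh(X,Y,Z).
sh(X,[A|Y],[A|Z]) :- sh(X,Y,Z).
```

Its model is covered by the three heads. It is also covered by

$$\{\,sh([],Y,Y),\quad sh(X,[],X),\quad sh([A|X],[B|Y],[C,D|Z])\,\},$$

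which excludes the instance $sh([a],[],[a,a])$ of the second head.

The main difficulty is that the patterns of a cover are not bounded by the size of the program. A few patterns may cover all atoms with short derivations. The next pattern may then be large, and it may in turn cover all atoms with much longer derivations. We show that each new pattern multiplies the relevant derivation length by at most a polynomial factor, and that growth of this kind does occur.

For finite samples, Plotkin [Plo70] and Reynolds [Rey70] solved the case $k=1$, and Arimura, Shinohara and Otsuki [ASO93] gave a polynomial time algorithm for each fixed $k$. For models of programs, the case $k=1$ belongs to the theory of most specific logic programs [MNL88]. The finite elasticity of bounded unions [Wri89] implies that some finite set $S$ as in part 1 exists, but does not construct or bound it. We call $S$ a *test set*, after the test sets for pairs of morphisms, which have polynomial size for context-free languages [KPR95].

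In program analysis, Müller-Olm, Rüthing and Seidl [MRS05] proved that one can decide whether a *given* positive Boolean combination of Herbrand equalities holds in a flow program, and can do so in polynomial time for conjunctions. Their assignments are more general than our clauses. Our task is to find an optimal disjunction whose members are not given. Invariants that are unions of vector subspaces have been computed for weighted automata [BS23, BLR24]. We know of no earlier bound or polynomial time algorithm for the $k$-mmg's of a recursive program with $k\ge2$, apart from the case treated in [AIS92].

Section 3 shows that an atom outside a given union can be found with a short derivation. Section 4 builds the test set, Section 5 computes $k$-mmg's, and Section 6 proves the lower bounds.

## 2 Preliminaries

### 2.1 Tree patterns and covers

Throughout, $k\ge1$, $\Sigma$ is a finite ranked alphabet that contains a constant and satisfies $\sharp\Sigma>k$, and $p$ is a predicate symbol of arity $m\ge1$.

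A *pattern* is an atom with predicate $p$. Its size $|q|$ is its number of symbol occurrences. We say that $q$ *matches* $J$ if $J$ is an instance of $q$. The set of ground instances of $q$ is $L(q)$, and $L(Q)=\bigcup_{q\in Q}L(q)$. Patterns are identified up to renaming. The least generalization of a nonempty finite set $S$ is written $lca(S)$; it is computable in polynomial time [Plo70, Rey70].

Positions are sequences of child numbers, so that $i\rho$ is position $\rho$ of the $i$-th argument. We write $A/\pi$ for the subterm of $A$ at $\pi$, and put $A/\pi=\bot$ if there is none.

**Definition 1** A *$k$-cover* of a set $M$ of ground atoms is a set $Q$ of at most $k$ patterns with $M\subseteq L(Q)$. It is a *$k$-mmg* of $M$ if no $k$-cover $Q'$ of $M$ has $L(Q')\subsetneq L(Q)$. It is *reduced* if no member matches another.

We count $k$-mmg's with the same language as one.

A pattern $q$ has two kinds of *elementary parts*.

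- For a position $\pi$ carrying a function symbol, keep the symbols on the path from the root to $\pi$ inclusive.
- For two positions $\pi\ne\pi'$ carrying the same variable, keep the symbols on both paths, including these two occurrences of the variable.

In both cases, all subterms hanging off the paths are replaced by distinct new variables. A pattern obtained in this way is *elementary*. Its *end positions* are $\pi$, or $\pi$ and $\pi'$.

**Lemma 1** (a) A pattern $q$ matches a pattern $J$ iff all elementary parts of $q$ match $J$.

(b) A ground atom $A$ is matched by at most $|A|^2$ elementary patterns, each of size at most $|A|$.

**Proof.** The pattern $q$ matches $J$ iff $J$ has every function symbol of $q$ in its place, and has equal subterms wherever $q$ has equal variables. Each elementary part generalizes $q$, and each of these requirements is enforced by one of them. For (b), an elementary pattern that matches $A$ is determined by its end positions, which are positions of $A$. □

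Fix distinct symbols $f_0,\dots,f_k\in\Sigma$. Let $\hat f_i$ be the term with root $f_i$ and a fixed constant in every argument. A substitution is *simple* if its values lie in $\{\hat f_0,\dots,\hat f_k\}$ and at most $2k$ variables receive a value other than $\hat f_0$.

The next lemma is the known compactness property [AIS92, Proposition 2], with an explicit witness.

**Lemma 2** Let $\sharp Q\le k$. If no member of $Q$ matches the pattern $J$, then some simple substitution $\sigma$ gives a ground atom $J\sigma\notin L(Q)$. Hence $L(J)\subseteq L(Q)$ iff some member of $Q$ matches $J$.

**Proof.** Let $q\in Q$. If $J$ lacks some function symbol of $q$, take a topmost such position and compare the labels of $q$ and $J$ there. Otherwise $J$ has different subterms at two positions where $q$ has the same variable. Then compare the labels at a topmost position where these subterms differ.

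In either case we get two different labels, and $J\sigma\notin L(q)$ provided they still differ after applying $\sigma$. This imposes at most one condition, of the form "the root of $y\sigma$ is not $f$" or "$y\sigma$ and $z\sigma$ have different roots", where $y\neq z$.

Altogether there are at most $k$ conditions, on at most $2k$ variables. Assign these variables one at a time. Each condition excludes at most one of the $k+1$ values, so a value is always available. Give all other variables the value $\hat f_0$. □

### 2.2 Context-free transformations

Context-free transformations go back to Shapiro [Sha81]. We use the recursive clauses of [AIS92], but allow any number of clauses and arbitrary unit clauses.

**Definition 2** A *CFT* is a finite set of unit clauses $p(s_1,\dots,s_m)$ and recursive clauses

$$p(t_1,\dots,t_m)\ \text{:-}\ p(x_1,\dots,x_m),$$

where the $x_i$ are distinct variables, and $x_i$ occurs exactly once in $t_i$ and in no other $t_j$. All other variables, including those of unit clauses, are *side variables*. Their occurrences are unrestricted.

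We assume that $P$ has a unit clause, since otherwise $M(P)$ is empty. The input size $n$ is the number of symbol occurrences in $P$ plus $\sum_{f\in\Sigma}(1+\mathrm{arity}(f))$. In particular $k<n$.

Let $P^\circ$ be obtained by applying all simple substitutions to the side variables of each clause. It has $n^{O(k)}$ clauses. Let $\nu$ be the largest size of a head in $P^\circ$. Then $\nu\le n^2$, and $\nu=O(n)$ for fixed $\Sigma$.

**Lemma 3** $M(P^\circ)\subseteq M(P)$, and the two sets have the same $k$-covers.

**Proof.** The inclusion is clear. Suppose that $A\in M(P)\setminus L(Q)$ with $\sharp Q\le k$. Take variable-disjoint copies of the clauses in a derivation of $A$. Starting from the unit clause, substitute the arguments obtained so far for the body variables of the next clause. This gives a pattern $J$ that matches $A$, so no member of $Q$ matches $J$. The atom $J\sigma$ of Lemma 2 lies in $M(P^\circ)\setminus L(Q)$. □

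A *context* is a ground term with one hole. It is *trivial* if it consists of the hole alone. A recursive clause $C$ of $P^\circ$ is called a *step*. It is a tuple of contexts, acting by

$$C(p(t_1,\dots,t_m))=p(C_1[t_1],\dots,C_m[t_m]).$$

For a word $x=C^1\cdots C^d$ of steps, put $x(A)=C^1(\cdots C^d(A)\cdots)$. Thus the first letter is outermost. The atoms of $M(P^\circ)$ are the atoms $x(B)$ with $B$ a unit clause of $P^\circ$, and $d$ is the *length* of this derivation.

### 2.3 Test sets

**Definition 3** A finite set $S\subseteq M$ is a *$k$-test set* for $M$ if every $k$-cover of $S$ is a $k$-cover of $M$.

Test sets are exactly the samples on which a $k$-mmg algorithm cannot go wrong, whichever $k$-mmg it returns.

**Lemma 4** Let $S\subseteq M$ be finite.

(a) The language of every $k$-cover of $S$ includes the language of a $k$-mmg of $S$.

(b) $S$ is a $k$-test set for $M$ iff every $k$-mmg of $S$ is a $k$-mmg of $M$. In that case $S$ and $M$ have the same $k$-mmg's.

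**Proof.** Patterns that match no atom of $S$ can be deleted from a cover, and only finitely many patterns match an atom of $S$. This gives (a). If $S$ is a test set, then $S$ and $M$ have the same $k$-covers, hence the same $k$-mmg's. The converse follows from (a). □

## 3 Atoms outside a Union of Patterns

An atom *avoids* a sequence of patterns if none of them matches it. In this section we look for an atom of $M(P^\circ)$ that avoids given elementary patterns.

We use the standard encoding of strings by numbers, as in work on transducer equivalence [SMK18]. Let $\beta=\sharp\Sigma+1$, and regard the symbols of $\Sigma$ as the nonzero digits in base $\beta$. For a ground term $t$, let $val(t)$ be the number spelled by its prefix notation, and let $w(t)=\beta^{|t|}$. Put $val(\bot)=w(\bot)=0$. The map $val$ is injective.

Suppose that the prefix notation of a context $K$ has $l$ digits before the hole, spelling the number $U$, and $l'$ digits after it, spelling $V$. Then

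$$w(K[t])=\beta^{l+l'}w(t),\qquad val(K[t])=V+U\beta^{l'}w(t)+\beta^{l'}val(t).\tag{1}$$

So $K$ acts on the column vector $(1,w(t),val(t))$ by a lower triangular matrix with positive diagonal.

For an elementary pattern $e$ and a ground atom $A$, let $\mu_e(A)$ be the number of positions at which $e$ has a function symbol and $A$ does not have that symbol. If $e$ has one end position, put $\delta_e=\mu_e$. If it has end positions $\pi,\pi'$, put

$$\delta_e(A)=\mu_e(A)+(|e|+1)\bigl(val(A/\pi)-val(A/\pi')\bigr).$$

Since $0\le\mu_e(A)\le|e|$, we have $\delta_e(A)=0$ iff $e$ matches $A$.

We begin with a lemma on matrices. It plays the part that the periodicity lemma [AIS92, Lemma 10] plays for a single recursive clause.

**Lemma 5** Let $\Gamma$ be an alphabet. For $1\le j\le r$, let $D_j(z)=\eta_jT_j(z)\xi_j$, where $\eta_j$ is a real row vector, $\xi_j$ is a real column vector, and $T_j$ is a monoid homomorphism from $\Gamma^*$ to the lower triangular $5\times5$ matrices with positive diagonal. If no $D_j$ is identically zero, then some word $z$ of length at most $16r^2$ has $D_j(z)\ne0$ for all $j$.

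**Proof.** The spaces spanned by $\{T_j(z)\xi_j:|z|\le h\}$ grow strictly with $h$ until they become constant. They are therefore constant from $h=4$ on. Hence $D_j(y_j)\ne0$ for some word $y_j$ of length at most 4.

*Claim.* For any words $u,y,v$, the sequence $D_j(uy^hv)$, $h\ge0$, is identically zero or has at most four zeros.

Indeed, by the Jordan form it equals $\sum_\theta g_\theta(h)\theta^h$. Here $\theta$ runs over the distinct diagonal entries of $T_j(y)$, and $g_\theta$ is a real polynomial of degree less than the multiplicity of $\theta$. A sum of this form, with distinct positive bases and nonzero polynomials, has fewer than $\sum_\theta(1+\deg g_\theta)$ real zeros [PS76, Part V, Problem 75]. This proves the claim.

Now consider the words $y_1^{h_1}\cdots y_r^{h_r}$. Each $D_j$ is nonzero on one of them, namely $y_j$. We fix $h_1,h_2,\dots$ in turn, maintaining that for each $j$ some choice of the remaining exponents makes $D_j$ nonzero.

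To fix $h_i$, take such a choice for each $j$ and vary only $h_i$. By the claim, each $j$ rules out at most four values. So some $h_i\in\{0,\dots,4r\}$ works for all $j$. The resulting word has length at most $r\cdot4r\cdot4$. □

The next bound is linear in the total size of the patterns. This is what will keep the exponent in part 3 of the Theorem linear in $k$.

**Proposition 6** Let $e_1,\dots,e_r$ be elementary patterns of total size $\ell$, where $r\ge1$. If some atom of $M(P^\circ)$ avoids them, then some such atom has a derivation of length less than $51r^2\ell$. Any atom with such a derivation has size at most $51r^2\ell\nu$.

**Proof.** Let $x(B)$ be an avoiding atom with $x=C^1\cdots C^d$ as short as possible.

For a word $u$ of steps, let $\gamma_i(u)$ be the position of the hole in the context that $u$ applies to argument $i$. An end position $i\rho$ of one of the $e_j$ is *open after $u$* if $\gamma_i(u)$ is a prefix of $\rho$, possibly equal to $\rho$. The step $C^h$ is *critical* if some end position $i\rho$ is open after $C^1\cdots C^{h-1}$ and $C^h_i$ is nontrivial.

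Such a step lengthens $\gamma_i$. Hence $i\rho$ accounts for at most $|\rho|+1$ critical steps, and there are at most $2\ell$ critical steps in all.

*Claim.* Every block of consecutive noncritical steps has length at most $16r^2$.

Write $x=uyv$, where $y$ is the block. Let $\Gamma$ be the set of steps that are trivial on every argument having an end position open after $u$. By induction along the block, $y\in\Gamma^*$. For $z\in\Gamma^*$ put

$$A_z=uzv(B),\qquad D_j(z)=\delta_{e_j}(A_z).$$

Consider an end position $i\rho$. If it is open after $u$, the whole $i$-th argument of $A_z$ is independent of $z$.

If it is not open, then $\gamma_i(u)$ is not a prefix of any prefix of $\rho$. So the existence and the labels of the positions on the path to $i\rho$ are determined by $u$. If $\rho$ is a proper prefix of $\gamma_i(u)$, then $A_z/i\rho=K[zv(B)/i]$ for a context $K$ independent of $z$. Otherwise $A_z/i\rho$ is itself independent of $z$.

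It follows that $\mu_{e_j}(A_z)$ is constant. Let $i,i'$ be the arguments containing the end positions of $e_j$; they may coincide. By (1), $D_j(z)$ is a fixed linear form in

$$\bigl(1,\ w(A/i),\ val(A/i),\ w(A/i'),\ val(A/i')\bigr),\qquad\text{where }A=zv(B).$$

Each step acts on this vector by a lower triangular matrix with positive diagonal. Moreover $D_j(y)\ne0$ for all $j$. Lemma 5 therefore gives a word $z$ of length at most $16r^2$ such that $A_z$ avoids all the $e_j$. The minimality of $x$ proves the claim.

The critical steps leave at most $2\ell+1$ blocks. Hence

$$d+1\le(2\ell+1)(16r^2+1)\le51r^2\ell.$$

Finally, each clause in a derivation contributes at most $\nu$ symbols to the atom. □

To find such an atom we use the basis construction for weighted automata [Tze92].

**Lemma 7** Let $e_1,\dots,e_r$ be as in Proposition 6. In time polynomial in the size of $P^\circ$ and in $(n\ell)^r$, one can decide whether some atom of $M(P^\circ)$ avoids them and, if so, find one with the shortest possible derivation.

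**Proof.** Define a vector $\Phi_j(A)$ as follows. One coordinate is 1. For each end position $i\rho$ of $e_j$ and each contiguous subsequence $\tau$ of $\rho$, including the empty one, there are coordinates $w(A/i\tau)$ and $val(A/i\tau)$. For each such $i\tau$ and each $f\in\Sigma$, there is also a 0–1 coordinate telling whether $A$ has $f$ at $i\tau$. The dimension is $O(n\ell^2)$, and $\delta_{e_j}$ is a linear form in $\Phi_j$.

Let $C$ be a step whose $i$-th context has its hole at $\gamma$. There are three cases.

- If $\tau=\gamma\tau'$, then $C(A)/i\tau=A/i\tau'$.
- If $\tau$ is a proper prefix of $\gamma$, then $C(A)/i\tau=K[A/i]$ for a fixed nontrivial context $K$.
- Otherwise $C(A)/i\tau$ is independent of $A$.

By (1), $\Phi_j(C(A))$ is therefore a linear function of $\Phi_j(A)$. So steps also act linearly on $\Phi=\Phi_1\otimes\dots\otimes\Phi_r$, which has dimension $\Delta=(n\ell)^{O(r)}$. The product $\prod_j\delta_{e_j}$ is a linear form in $\Phi$, and it is nonzero exactly on the avoiding atoms.

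We keep a list of atoms with linearly independent vectors $\Phi$. In round 0 we try the unit clauses. In each later round we try $C(A)$ for every step $C$ and every atom $A$ listed in an earlier round. An atom is added if its vector lies outside the current span.

By induction, after round $h$ the list spans the vectors of all atoms with derivations of length at most $h$. We stop when a round adds nothing, which happens by round $\Delta$. An avoiding atom thus enters the list in the first round in which one is derivable, if there is such a round.

All atoms tried have size at most $\nu(\Delta+1)$. So all numbers have polynomially many bits, and Gaussian elimination runs within the stated time. □

## 4 Building a Test Set

We do not know in advance which patterns the test set must refute. However, a cover has to match the atoms already chosen, and by Lemma 1 this leaves few possibilities for the elementary parts of the matching patterns. The procedure in Figure 1 branches over them. The branching follows Monien's construction of representative families [Mon85].

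```
procedure TEST(E);
  input: a sequence E of at most k elementary patterns;
begin
  if no atom of M(P°) avoids E then return;
  let W(E) be an atom that avoids E, with the shortest derivation;
  add W(E) to S;
  if E has fewer than k members then
    for each elementary pattern e that matches W(E) do
      TEST(E followed by e);
end.
```

Figure 1: Construction of a test set. Initially $S$ and $E$ are empty.

**Theorem 8** *Let $P$ be a CFT, let $\sharp\Sigma>k$, and put $\lambda=52k^2\nu$. In time $n^{O(k^2)}$, the procedure computes a $k$-test set $S$ for $M(P)$. It has at most $(k+1)\lambda^{k(k+1)}$ atoms, each of size at most $\lambda^{k+1}$.*

For fixed $k$ and $\Sigma$, these bounds are $O(n^{k^2+k})$ and $O(n^{k+1})$.

**Proof.** Suppose that a $k$-cover $Q$ of $S$ does not cover $M(P)$. By Lemma 3 there is an atom $A\in M(P^\circ)\setminus L(Q)$. By Lemma 1, each $q\in Q$ has an elementary part $e(q)$ that does not match $A$.

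Among the calls made, take a longest one of the form $E=(e(q_1),\dots,e(q_r))$ with distinct $q_1,\dots,q_r\in Q$. The initial call has this form. Since $A$ avoids $E$, the atom $W(E)$ exists and belongs to $S$. So some $q\in Q$ matches $W(E)$, and then $e(q)$ matches it too.

As $W(E)$ avoids $E$, the pattern $q$ differs from $q_1,\dots,q_r$. In particular $r<k$. The procedure therefore makes the call $(e(q_1),\dots,e(q_r),e(q))$, contrary to the choice of $E$. Hence $S$ is a $k$-test set.

Let $s_r$ be the largest size of $W(E)$ over the calls of length $r$, or 0 if there is no such atom. Then $s_0\le\nu$. The $j$-th pattern of a call has size at most $s_{j-1}$, so Proposition 6 gives

$$s_r\le51k^2\nu\,(s_0+\dots+s_{r-1}).$$

By induction, $s_0+\dots+s_r\le\lambda^{r+1}$.

By Lemma 1(b), a call of length $j$ makes at most $\lambda^{2(j+1)}$ further calls. So there are at most $\lambda^{r(r+1)}$ calls of length $r$. Finally $\lambda=n^{O(1)}$, and each call takes time $n^{O(k^2)}$ by Lemma 7. □

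**Corollary 9** *Every pattern in a reduced $k$-mmg of $M(P)$ has size at most $\lambda^{k+1}$, and $M(P)$ has at most $2^{n^{O(k)}}$ $k$-mmg's.*

**Proof.** By Lemma 2, deleting a member of a reduced cover makes its language smaller. So every member of a reduced $k$-mmg matches an atom of $S$, and has size at most $s=\lambda^{k+1}$.

An atom of size at most $s$ has at most $(s+1)^s$ generalizations, since it suffices to say which variable, if any, stands at each position. Hence there are at most $(1+\sharp S\,(s+1)^s)^k$ $k$-mmg's. □

Consider the inference machine of [ASO93]. It keeps its conjecture while this covers the sample, and otherwise replaces it by a $k$-mmg of the sample. For fixed $k$ it needs only polynomially much data even when the target is recursive.

**Corollary 10** *On any positive presentation of $M(P)$, once this machine has read all of $S$, its conjecture is a $k$-mmg of $M(P)$ and never changes again.*

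**Proof.** The conjecture covers $S$, hence $M(P)$, so it is final. It is a minimal cover of a subset of $M(P)$, so it is also a minimal cover of $M(P)$. □

## 5 Finding a Minimal Generalization

**Theorem 11** *Fix $k$. Given an alphabet with $\sharp\Sigma>k$ and a CFT $P$, one can compute a $k$-mmg of $M(P)$, and decide whether it is the only one, in polynomial time.*

**Proof.** By Theorem 8 and Lemma 4, it suffices to solve both problems for $S$. Computing a $k$-mmg of a finite set is the subject of [ASO93]. We include an argument because our arity and alphabet are not fixed. Let $\mathcal E$ be the set of elementary patterns that match some atom of $S$. It has polynomial size.

Start with $Q=\{lca(S)\}$. For each choice of at most $k$ pairs $(q,e)\in Q\times\mathcal E$, form the set $Q'$ of the patterns

$$lca\bigl(S\cap L(q)\cap L(e)\bigr),$$

omitting pairs for which the intersection is empty. Call $Q'$ an *improvement* if it covers $S$ and some member of $Q$ is matched by no member of $Q'$. While there is an improvement, reduce it and make it the new $Q$.

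*Claim 1.* If there is no improvement, then $Q$ is a $k$-mmg of $S$.

Suppose that a $k$-cover $Q''$ of $S$ has $L(Q'')\subsetneq L(Q)$. We may assume that each of its members matches an atom of $S$. Some $q_0\in Q$ is matched by no member of $Q''$. For each $q''\in Q''$, Lemma 2 gives a $q\in Q$ that matches $q''$, and Lemma 1 gives an elementary part $e\in\mathcal E$ of $q''$ that does not match $q_0$.

The set $Q'$ formed from these pairs covers $S$, because $L(q'')\subseteq L(q)\cap L(e)$. Each of its members is an instance of the corresponding $e$, and so does not match $q_0$. Thus $Q'$ is an improvement.

*Claim 2.* The number of rounds is polynomial.

Let $s$ be the largest size of an atom of $S$. Following [Rey70], give $q$ the rank $s-|q|+v(q)$, where $v(q)$ is the number of its distinct variables. For the patterns that occur, the rank lies between 0 and $s$. It drops when two variables are identified, or when a variable is replaced by a symbol applied to new variables. So a proper instance has smaller rank.

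In each round at least one member of $Q$ disappears. Since the new cover is reduced, every new member is a proper instance of a member that disappeared. The list of ranks, sorted in decreasing order, therefore decreases lexicographically. There are at most $(s+2)^k$ such lists.

It remains to decide uniqueness. By Lemma 4(a), the final $Q$ is the only $k$-mmg iff the language of every $k$-cover of $S$ includes $L(Q)$. By Lemmas 1 and 2, this fails iff, for some $q_0\in Q$, there are at most $k$ members of $\mathcal E$ that together cover $S$ and none of which matches $q_0$. We try all choices. □

In particular, for fixed $k$ one can decide in polynomial time whether the heads of a $k$-clause CFT form the unique $k$-mmg of its model. Proposition 6 also settles the complexity of checking a cover when the number of patterns is unbounded.

**Corollary 12** *Given $\Sigma$, a CFT $P$ and a set $Q$ of patterns with $\sharp\Sigma>\sharp Q\ge1$, deciding whether $M(P)\subseteq L(Q)$ is coNP-complete.*

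**Proof.** Put $k=\sharp Q$. If the inclusion fails, Lemmas 1 and 3 and Proposition 6 give a counterexample with a derivation of polynomial length in $P^\circ$. This derivation can be guessed without writing down $P^\circ$.

For hardness, let $P$ be the three-clause CFT generating all lists over $\{a,b\}$. Given a DNF formula in $v$ variables, take one pattern for the lists of each length less than $v$. For each consistent conjunction, take the pattern $p([t_1,\dots,t_v|Y])$, where $t_i$ is $a$, $b$ or a new variable according as the $i$-th variable occurs positively, negatively or not at all. Pad $\Sigma$ with constants. These patterns cover $M(P)$ iff the formula is a tautology. □

## 6 Lower Bounds

In this section $k$ and $\Sigma$ are fixed, $\sharp\Sigma>k$, and $\Sigma$ contains the list constructor, $[]$, $a$ and $b$. Each of the following conditions on a list argument is expressed by one pattern: the list is empty; it has at least $l$ elements; its $l$-th element exists and is $a$.

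**Lemma 13** Let $P$ be a CFT, let $N\ge1$, and let $R$ be a set of at most $k-2$ patterns. Suppose that one argument has the following properties.

(a) In every atom of $M(P)\setminus L(R)$, it is a list over $\{a,b\}$ with at least $N$ elements and at most one $b$.

(b) For each $1\le i\le N$, its $i$-th element is $b$ in some atom $A_i\in M(P)\setminus L(R)$.

Then $M(P)$ has at least $2^{N-k}$ $k$-mmg's that contain a pattern of size at least $N$.

**Proof.** For $T\subseteq\{1,\dots,N\}$, let $q_T$ say that the list has at least $N$ elements and has $a$ at all places in $T$. Write $\bar T$ for the complement of $T$. By (a), $R\cup\{q_T,q_{\bar T}\}$ is a $k$-cover of $M(P)$. By Theorem 8 and Lemma 4, its language includes that of some $k$-mmg.

Fix one representation $Q$ of each $k$-mmg, and assign each $i$ to a member of $Q$ that matches $A_i$. This partitions $\{1,\dots,N\}$ into at most $k$ classes.

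Suppose that $L(Q)\subseteq L(R\cup\{q_T,q_{\bar T}\})$. By Lemma 2, a member of $Q$ that matches some $A_i$ is an instance of $q_T$ or of $q_{\bar T}$. It therefore has size at least $N$, and its class lies inside $\bar T$ or inside $T$. So $T$ is a union of classes. Hence one $k$-mmg serves at most $2^k$ of the $2^N$ sets $T$. □

For example, take $k=2$, $R=\emptyset$ and the program

```
p([b,a,...,a]).
p([a|X]) :- p(X).
```

whose first list has $N$ elements. Its model has at least $2^{N-2}$ different 2-mmg's. So the bound of two in [AIS92] depends on the flat base.

The next programs do have a flat base. For $t\ge1$ and $c\ge2$, the program $P_{t,c}$ has the $2t+4$ arguments

$$start,\quad cntG,\quad cntH,\quad out,\quad ord_1,\dots,ord_t,\quad pad_1,\dots,pad_t.$$

Its unit clause has $[]$ in every argument. Each recursive clause puts the elements shown in Figure 2 in front of some arguments and leaves the others unchanged.

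| clause | elements put in front |
|---|---|
| $F_0$ | $a$ on $start$; $a$ on every $ord_j$; $c$ copies of $a$ on $pad_1$ |
| $F_j$ $(1\le j<t)$ | $a$ on $pad_j$; $a$ on $ord_{j+1}$; $c$ copies of $a$ on $pad_{j+1}$ |
| $F_t$ | $a$ on $pad_t$; $a$ on $out$ |
| $G_j$ $(1\le j\le t)$ | $b$ on $ord_j$; $b$ on $pad_j$; $a$ on $cntG$ |
| $H$ | $b$ on $out$; $a$ on $cntH$ |

Figure 2: The recursive clauses of $P_{t,c}$

The program has $2t+3$ clauses, and $n=\Theta(c)$ for fixed $t$. In the atom derived by a word of clauses, each argument is the concatenation of the contributions of the letters, from left to right.

Let $R_0$ consist of the $2t+2$ patterns that express the following conditions.

- (R1) $start$ is empty.
- (R2) $cntG$ has at least $t+1$ elements.
- (R3) The first element of $ord_j$ is $a$ (one pattern for each $j$).
- (R4) The $(c^j+1)$-st element of $pad_j$ is $a$ (one pattern for each $j$).

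**Lemma 14** Let $N=c^t$.

(a) In every atom of $M(P_{t,c})\setminus L(R_0)$, the list $out$ has at least $N$ elements.

(b) For every $T\subseteq\{1,\dots,N\}$, there is an atom $A_T\in M(P_{t,c})\setminus L(R_0)$ in which $out$ has $b$ exactly at the places in $T$.

**Proof.** (a) Consider a word deriving such an atom. Since (R1) fails, $F_0$ occurs, so every $ord_j$ is nonempty. Since (R3) fails, $G_j$ occurs to the left of all occurrences of $F_{j-1}$. Since (R2) fails, each $G_j$ occurs exactly once.

We show by induction that $F_j$ occurs at least $c^j$ times. This holds for $j=0$. If it holds for $j-1$, then $pad_j$ has at least $c^j+1$ elements. Since (R4) fails, its $(c^j+1)$-st element is the $b$ supplied by $G_j$. No $F_{j-1}$ stands to the left of $G_j$, so the first $c^j$ elements come from $c^j$ occurrences of $F_j$. The case $j=t$ gives (a).

(b) The word

$$F_t^{\,c^t}G_t\;F_{t-1}^{\,c^{t-1}}G_{t-1}\cdots F_1^{\,c}\,G_1\,F_0$$

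violates all of (R1)–(R4), and its list $out$ consists of $N$ copies of $a$. Inserting letters $H$ affects only $out$ and $cntH$. Insert them so that the elements $b$ fall at the places in $T$. □

**Theorem 15** *Fix $k\ge7$ and an alphabet as above. For arbitrarily large $n$, each of the following holds for some CFT with a flat base and at most $k$ clauses.*

*(a) Every $k$-test set for the model has $\Omega\bigl(n^{2\lfloor(k-3)/4\rfloor^2}\bigr)$ atoms.*

*(b) For some $N=\Omega\bigl(n^{\lfloor(k-5)/2\rfloor}\bigr)$, the model has at least $2^{N-k}$ $k$-mmg's that contain a pattern of size at least $N$.*

**Proof.** In both parts we use $P_{t,c}$ with $N=c^t$, and let $c$ grow. In every atom of the model, the length of $cntH$ equals the number of elements $b$ in $out$.

(a) Let $t=\lfloor(k-3)/4\rfloor$. For each $T\subseteq\{1,\dots,N\}$ with $\sharp T=2t$, let $Q_T$ consist of

- the patterns of $R_0$;
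- the pattern "$cntH$ has at least $2t+1$ elements";
- for each $i\in T$, the pattern "the $i$-th element of $out$ is $a$".

Then $\sharp Q_T=4t+3\le k$ and $A_T\notin L(Q_T)$. So every $k$-test set contains an atom outside $L(Q_T)$.

By Lemma 14(a), the list $out$ of such an atom has at least $N$ elements. It therefore has $b$ at every place in $T$. It has at most $2t$ elements $b$, so it has no others. Thus different sets $T$ require different atoms, and the test set has at least $\binom{c^t}{2t}=\Omega(n^{2t^2})$ elements.

(b) Let $t=\lfloor(k-5)/2\rfloor$. Let $R$ be $R_0$ together with the pattern "$cntH$ has at least two elements". Then $\sharp R=2t+3\le k-2$. By Lemma 14, the hypotheses of Lemma 13 hold for the argument $out$ and the atoms $A_{\{i\}}$. □

Theorems 8, 11 and 15, together with Corollary 9, prove the Theorem of Section 1.

## 7 Conclusion

Over an alphabet with more than $k$ symbols, unions of $k$ tree patterns cannot distinguish the model of a CFT from a sample that is computable in polynomial time for fixed $k$. This extends the uniqueness test of [AIS92] to every fixed $k$, every number of clauses and arbitrary unit clauses. In the worst case a test set needs $n^{\Theta(k^2)}$ atoms, the largest $k$-mmg has size $n^{\Theta(k)}$, and the number of $k$-mmg's is $2^{n^{\Theta(k)}}$.

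The constants in the exponents remain open. For a fixed alphabet, the exponent for pattern size lies between about $k/2$ and $k$, and the exponent for test sets between about $k^2/8$ and $k^2$. We also do not know whether every model has at least one $k$-mmg of size polynomial in both $n$ and $k$.

Our results concern the inference of heads, and do not give an algorithm for identifying $k$-clause programs. Theorem 15 shows an obstacle to obtaining one from an arbitrary $k$-mmg: even with the whole model as data, there can be exponentially many candidates for the heads.
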